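# Exact Limits of Negative Robust Learning Results for Horn Clause Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Jappy, Nock and Gascuel proved that k function-free Horn clauses are not robustly learnable unless RP = NP, by encoding the cliques of a graph in a set of examples. We determine exactly what can be encoded in this way. Say that a set S of positive examples *forces* a negative example if every clause covering S also covers it. This relation determines the optimal error for every distribution and every k.

We consider examples generated in logarithmic space from n-bit names. We prove that the forcing relations of function-free clauses are exactly the monotone relations decidable in nondeterministic time $n^{O(|S|)}$. Those of tree-shaped clauses are exactly the monotone relations decidable in deterministic time $n^{O(|S|)}$. For tree-shaped clauses on determinate examples, the corresponding bound is nondeterministic space $O(|S|\log n)$, provided that minimal forcing sets have polynomial size. One consequence is an unconditional exponential lower bound for robust learners which know the target and the distribution, but are not told the size of an optimal hypothesis.

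## 1 INTRODUCTION AND MOTIVATION

An Inductive Logic Programming (ILP) system is rarely given data which its hypothesis language fits exactly. It must then decide which positive examples to generalise together, knowing that each such group brings some negative examples with it. Robust learning asks for a nearly optimal decision in polynomial time.

Jappy, Nock and Gascuel (Jappy et al., 1996) showed that this is impossible for programs of k function-free clauses unless RP = NP. Their reduction has one positive example for each vertex of a graph and one negative example for each missing edge. A group of positive examples brings in a negative one exactly when it contains both ends of the missing edge. Only unary predicates are needed, so the result carries over to ij-determinate and local clauses. For the same reason, it says little about what relational structure can do.

Later work has followed two directions. For a single propositional clause, it is NP-hard even to distinguish accuracy close to 1 from accuracy close to 1/2 (Feldman et al., 2009). For relational clauses, PAC learning is hard already for paths (ten Cate et al., 2024), and deciding whether some clause fits a whole sample is coNEXPTIME-complete (Willard, 2010), (ten Cate and Dalmau, 2015). The latter problem is EXPTIME-complete for tree-shaped clauses (Funk et al., 2019). Its analogue for deterministic automata is the PSPACE-complete intersection problem (Kozen, 1977).

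These completeness theorems are the closest earlier work. Their proofs give each example a fixed role in one computation, and control what happens when all the examples are generalised together. A robust learner may discard any examples it likes, so its problem depends on what happens for every subset.

In this paper, we characterise the possible behaviours of all subsets at once. Two restrictions are evident. A larger group brings in at least as many negative examples. Also, these examples can be found by building the least general generalisation of the group and testing subsumption. Our main theorem says that *there is no other restriction*, even with a single binary predicate and exponentially many examples of polynomial size. We obtain similar theorems for two restricted settings. With S a group of positive examples named by n-bit strings, the results are as follows.

| Clauses | Examples | Monotone relations which occur |
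|---|---|---|
| function-free | arbitrary | nondeterministic time $n^{O(\lvert S\rvert)}$ |
| tree-shaped | arbitrary | deterministic time $n^{O(\lvert S\rvert)}$ |
| tree-shaped | determinate | nondeterministic space $O(\lvert S\rvert\log n)$ |

In all three rows, examples are computed from their names in logarithmic space. The last row is proved for relations whose minimal groups have polynomial size.

The main obstacle is that an example is built without knowing which others will accompany it. Moreover, a clause which covers a group covers all its subgroups, so it cannot certify that any particular example is present. Each of our three proofs overcomes this in a different way.

Section 2 gives the definitions and a machine model common to the proofs. Section 3 treats function-free clauses. Section 4 treats the restricted classes and derives consequences for robust learning. Section 5 discusses the scope of the results.

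## 2 FORMAL PRELIMINARIES

### 2.1 Horn Clauses and Examples

As in (Jappy et al., 1996), background knowledge is included in the examples. An *example* is a ground clause $goal(c)\leftarrow F_1,\dots,F_m$. We view it as a finite structure with *root* c and facts $F_1,\dots,F_m$.

A *clause* is non recursive, has head $goal(X)$, and contains no function symbols or constants. It *covers* an example if it θ-subsumes it, that is, if there is a homomorphism from its body to the example which sends X to the root. A member of k-HORN is a set of at most k clauses, and covers whatever one of them covers.

The *product* $\prod_{x\in S}A_x$ of structures has as elements the tuples $(a_x)_{x\in S}$ with $a_x\in A_x$. A fact holds in it when it holds in every coordinate, and its root is the tuple of roots. We write $A\to B$ if there is a homomorphism from A to B, which must preserve the root if the structures have one.

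**Lemma 1 ((Plotkin, 1970))** *A clause covers every $A_x$, $x\in S$, iff it covers their product. All such clauses cover B iff $\prod_{x\in S}A_x\to B$.*

Indeed, a homomorphism into a product is a tuple of homomorphisms, and the product can itself be read as a clause.

### 2.2 Robust Learning and Forcing

A *robust learner* for a class $\mathcal H$ receives ε, δ and random examples, drawn from any distribution and labelled by any target. With probability at least 1−δ, it must output a member of $\mathcal H$ whose error is within ε of the least error in $\mathcal H$. Its time must be polynomial in 1/ε, 1/δ, the size of the largest example, and the size $n_{opt}$ of a smallest optimal hypothesis (Jappy et al., 1996).

**Definition 1 (Forcing)** *A* family *consists of positive examples $P_x$ and negative examples $N_y$, for all $n\ge2$ and $x,y\in\{0,1\}^n$, computable from their names x and y in logarithmic space. Given a class of clauses, a nonempty set $S\subseteq\{0,1\}^n$* forces *$y\in\{0,1\}^n$ if every clause of the class which covers all the $P_x$, $x\in S$, also covers $N_y$.*

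Examples thus have size polynomial in n. The vocabulary may depend on n unless we say otherwise. The next lemma explains why forcing is the object to study.

**Lemma 2** *Consider a class of clauses which contains the clause with empty body and is closed under joining bodies at the head variable. Give weights $\alpha_x$ to the $P_x$ and $\beta_y$ to the $N_y$. The least error of a program of at most k clauses is*

$$\min_{S_1,\dots,S_k}\ \Big[\alpha\big(\{x: x\notin\textstyle\bigcup_i S_i\}\big)+\beta\big(\{y:\text{some nonempty }S_i\text{ forces }y\}\big)\Big].$$

*Conversely, these least errors determine the forcing relation.*

**Proof** Given a program, let $S_i$ name the positive examples covered by its i-th clause. Its error is at least the bracketed quantity. In the other direction, for each nonempty $S_i$ and each y which it does not force, take a clause covering $S_i$ and missing $N_y$. Joining these clauses gives one clause for $S_i$, and the resulting program has error at most the bracketed quantity. Finally, S forces y iff the least error of one clause is positive under uniform weights on S and y. □

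From now on, a *relation* is a set R of pairs (S, y), with $\emptyset\ne S\subseteq\{0,1\}^n$ and $y\in\{0,1\}^n$. A machine receives such a pair as the sorted list of S followed by y. We call R *monotone* if R(T, y) and $T\subseteq S$ imply R(S, y). It has *rank* at most r(n) if R(S, y) implies R(T, y) for some $T\subseteq S$ with $|T|\le r(n)$. The clique reduction of (Jappy et al., 1996) has rank 2.

### 2.3 Team Programs

We shall let the members of S carry out a computation together, each holding O(log n) bits.

**Definition 2 (Team program)** *For each n, a team program has a set Q of states and a set D of register values, both of size polynomial in n. On input (S, y), a configuration is a pair $(q,u)\in Q\times D^S$. Initially the state is $q_{in}$ and every register holds $d_{in}$. Each state q carries one of the following instructions.*

- **Update:** replace every u(x) by $f_q(x,u(x))$, and go to a state $q'$.
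- **Test:** go to $q_1$ if some $x\in S$ has $\Pi_q(x,u(x))=1$, and to $q_0$ otherwise.
- **Read:** go to $q_b$, where b is a specified bit of y.
- **Choice**, existential or universal: go to $q_0$ or $q_1$.
- **Lookup:** go to $q_b$, where $b=\pi(g_q\circ u)$. Here $g_q:D\to D$, and $\pi:D^S\to\{0,1\}$ is a *table* fixed throughout the run.
- **Accept** or **reject**.

*The successor states depend on q. The instructions, and the maps $f_q(x,\cdot)$ and $\Pi_q(x,\cdot)$, must be computable in logarithmic space from $1^n$ and x respectively.*

**Lemma 3** *Let R be a relation.*

1. *If R is decidable in nondeterministic time $n^{O(|S|)}$, there is a team program without choices such that R(S, y) holds iff some table makes it accept.*
2. *If R is decidable in deterministic time $n^{O(|S|)}$, its complement is accepted by an alternating team program without lookups.*
3. *If R is decidable in nondeterministic space $O(|S|\log n)$, its complement is accepted by a team program without lookups or universal choices.*

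*In each case, all runs halt.*

**Proof** Put $s=|S|\lceil\log n\rceil$. The input has length $2^{O(s)}$. We first obtain Turing machines of the required kinds which use space O(s).

In case 1, let the table hold the tableau of an accepting computation. Its cells have addresses of O(s) bits. A deterministic machine with an address tape checks the first row, all the local transitions, and acceptance. In cases 2 and 3, pad the input to length $2^{O(s)}$. Then use the facts that P equals alternating logarithmic space (Chandra et al., 1981) and that NL is closed under complement (Immerman, 1988), (Szelepcsényi, 1988). The padding can be simulated by a counter, and another counter makes every run halt.

A team simulates such a machine as follows. Cut each work tape into |S| blocks of O(log n) cells, and give the i-th block to the i-th member of S in lexicographic order. Each member already has its own name, which is its block of the input. A head is represented by a flag in one register and an offset kept in the state. When the input head is on y, its position is kept in the state. Reading a symbol takes a bounded number of tests or reads, and writing one takes an update. For a lookup, $g_q$ erases everything except the block of the address tape.

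It remains to pass a flag to the next member. For $i=1,\dots,n$, test whether the flagged member has i-th bit 1, and use an update to let every member compare this bit with its own. Each member then knows whether it is larger than the flagged one. Call the larger members candidates. One test detects whether there are any. For $i=1,\dots,n$, test whether some candidate has i-th bit 0, and if so eliminate the candidates with i-th bit 1. The survivor is the next member.

The previous member and the first member are found in the same way. These are the usual bit-serial searches of associative memories. They need O(log n) bits of state and O(1) extra bits per register. □

## 3 A CHARACTERISATION FOR FUNCTION-FREE NON RECURSIVE HORN CLAUSES

**Theorem 1** *A relation is the forcing relation of some family, for the class of all clauses, iff it is monotone and decidable in nondeterministic time $n^{O(|S|)}$. The family can always be chosen with a single binary background predicate.*

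**Proof** Forcing is monotone by definition. By Lemma 1, it can be decided by building a product of size $n^{O(|S|)}$ and guessing a homomorphism.

Conversely, let R be monotone and decidable within this bound. Let M be the team program of Lemma 3(1). We first build structures $A_x$ and $B_y$ without roots, over polynomially many predicates, such that:

**(P1.1)** $\prod_{x\in S}A_x\to B_y$ iff R(S, y).

The elements of $A_x$ are the bits 0 and 1, the pairs $(q,d)\in Q\times D$, and a copy $\bar d$ of each $d\in D$. The elements of $B_y$ are 0 and 1. The facts are listed below. In the middle column, b and c range over bits, and d and d′ over D.

| Predicate | Tuples in $A_x$ | Tuples in $B_y$ |
|---|---|---|
| zero | $0$ | $0$ |
| one | $1$ | $1$ |
| or | $(b,c,b\vee c)$ | $(a,a',a\vee a')$ |
| same | $(\bar d,\bar d',[d\ne d'])$ | $(a,a',b)$ with $b=1$ or $a=a'$ |
| start | $(q_{in},d_{in})$ | $1$ |
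| $r_q$, q an update | $((q,d),(q',f_q(x,d)))$ | $(a,a')$ with $a\le a'$ |
| $r_q$, q a read of $y_i$ | $((q,d),(q_0,d),(q_1,d))$ | $(a,a_0,a_1)$ with $a\le a_{y_i}$ |
| $r_q$, q a test | $((q,d),(q_0,d),(q_1,d),\Pi_q(x,d))$ | $(a,a_0,a_1,b)$ with $a\le a_b$ |
| $r_q$, q a lookup | $((q,d),(q_0,d),(q_1,d),\overline{g_q(d)})$ | $(a,a_0,a_1,b)$ with $a\le a_b$ |
| $r_q$, q rejecting | $(q,d)$ | $0$ |

The predicates *zero*, *one*, *start* and those of the last row are unary.

Only three kinds of elements of the product occur in facts. They are the bit vectors $v\in\{0,1\}^S$, the addresses $\bar u$ for $u\in D^S$, and the tuples $((q,u(x)))_{x\in S}$. We identify the last kind with the configurations (q, u).

Suppose R(S, y) holds, and let the table π make M accept. Send v to $\bigvee_{x\in S}v(x)$, and $\bar u$ to π(u). Send a configuration to 1 iff it lies on the accepting run, and send all remaining elements to 0. The first five rows are clearly respected. The next four say that the successor of a configuration on the run is on the run. The last says that the run does not reject. So this map is a homomorphism.

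Now let h be any homomorphism. By the first three rows, h preserves disjunctions of bit vectors, sends the zero vector to 0, and sends the all-one vector to 1. Let T be the set of $x\in S$ whose unit vector is sent to 1. Every vector is a disjunction of unit vectors. Hence T is nonempty and

$$h(v)=\bigvee_{x\in T}v(x)\qquad\text{for all }v\in\{0,1\}^S. \tag{1}$$

By (1) and the predicate *same*, $h(\bar u)$ depends only on the restriction of u to T. It therefore defines a table $\pi:D^T\to\{0,1\}$.

Run M on (T, y) with this table. Give the members of $S\setminus T$ registers as well, which start at $d_{in}$ and undergo the updates, but have no effect on the run. Every configuration $(q,u)\in Q\times D^S$ so obtained is sent to 1 by h. This holds initially because of *start*, and it is preserved by each $r_q$. Indeed, for a test, (1) shows that h sends the fourth argument to the outcome of the test on T. For a lookup, h sends it to the entry of π.

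By the last row, the run never rejects. Since it halts, it accepts, and so R(T, y) holds. Monotonicity gives R(S, y). This proves (P1.1).

We now pass to one binary predicate, whose facts we call edges. The encoding adapts that of (ten Cate and Dalmau, 2015) to rooted examples with many predicates.

Number the pairs (p, j), where p is a predicate and j one of its argument positions, by distinct *levels* $\lambda(p,j)\in\{2,\dots,L\}$. Given a structure A, let $A^\sharp$ consist of:

- the elements of A, and a new root with an edge to each of them;
- for each fact $F=p(a_1,\dots,a_m)$, a new directed path $F^1,\dots,F^L$, with an edge from $a_1$ to $F^1$ and an edge from each $a_j$ to $F^{\lambda(p,j)}$.

Put $P_x=A_x^\sharp$. Let $N_y$ be $B_y^\sharp$ together with:

- a *blank* directed path of L vertices, whose first vertex receives an edge from each element of $B_y$;
- a *short* directed path of L−1 vertices, each of which receives an edge from each element of $B_y$;
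- a vertex ∗ with a loop and with an edge to every vertex of every path.

**(P1.2)** $\prod_{x\in S}P_x\to N_y$ iff $\prod_{x\in S}A_x\to B_y$.

Let h be a homomorphism on the right. Send the root to the root, and a tuple a of elements to h(a). For a tuple $(F_x^{i_x})_{x\in S}$ of path vertices, there are three cases.

- If the levels $i_x$ are not all equal, send it to vertex number $\min_x i_x$ of the short path.
- If they all equal i but the $F_x$ do not share a predicate, send it to vertex number i of the blank path.
- Otherwise the $F_x$ form a fact F of the product, and we send the tuple to $h(F)^i$.

All other tuples mix vertices of different kinds. Send them to ∗.

We check the edges according to their origin. Edges leaving the root are preserved. An edge leaving a tuple of path vertices keeps the facts and raises each level by one, so it is preserved. An edge leaving a mixed tuple ends in a mixed tuple or in a tuple of path vertices, and ∗ has edges to the images of both.

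An edge leaving a tuple a of elements ends in a tuple of path vertices. If their levels differ, the short path has the required edge. If they all equal 1, then either the image starts the blank path, or a is the first argument of F. If they all equal λ(p, j), then every $F_x$ has predicate p, and a is the j-th argument of F. In each case the edge is preserved.

Conversely, let h be a homomorphism on the left. It preserves the root, so it sends tuples of elements into $B_y$. Take a fact $F=p(a_1,\dots,a_m)$ of $\prod A_x$, and the corresponding path $F^1,\dots,F^L$ of $\prod P_x$.

The vertex $h(F^1)$ receives an edge from $h(a_1)$, so it lies on a path of $N_y$. No edge leaves such a path. Therefore $h(F^1),\dots,h(F^L)$ is an entire path of L vertices. Its vertex at level $\lambda(p,j)\ge2$ receives an edge from the element $h(a_j)$, for every j. So it is not the blank path, and it belongs to the fact $p(h(a_1),\dots,h(a_m))$, which must hold in $B_y$. This proves (P1.2).

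All these structures are computable in logarithmic space. The theorem follows from (P1.1), (P1.2) and Lemma 1. □

**Remark** The last argument uses only vertices reachable from the root, so the family has the same forcing relation for linked clauses. Equation (1) is the familiar fact that filters on a finite set are principal. Guessing a subset and then computing on it freely is also how nondeterminism is made monotone in (Grigni and Sipser, 1992). Here the homomorphism makes that guess.

## 4 RESTRICTED ILP CLASSES AND CONSEQUENCES ON LEARNING

The proof of Theorem 1 relies on the subsumption test to choose T. We now turn to clauses whose subsumption test takes polynomial time, where another method is needed.

### 4.1 Tree clauses

**Definition 3 (Tree clause)** *A clause is a tree clause if its body literals are binary and, read as labelled edges, form a tree directed away from the head variable.*

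Lemma 2 applies to this class. We recall the standard description of its covering relation. For structures A and B, call a pair (a, b) of elements *separated* if some tree maps to A with its root at a, but not to B with its root at b. A *simulation* is a set Z of pairs such that, whenever $(a,b)\in Z$ and $a\xrightarrow{\ell}a'$, there is an edge $b\xrightarrow{\ell}b'$ with $(a',b')\in Z$.

**Lemma 4**

1. *If $a\xrightarrow{\ell}a'$ and (a′, b′) is separated for every ℓ-successor b′ of b, then (a, b) is separated.*
2. *A pair is not separated iff it belongs to a simulation.*
3. *A family over polynomially many binary predicates, numbered by O(log n) bits, can be replaced by a family over two binary predicates with the same forcing relation for tree clauses. If no element had two successors under one predicate, this remains true.*

**Proof** For 1, join the separating trees at their roots, and put one ℓ-edge above them. For 2, part 1 shows that the pairs which are not separated form a simulation. Conversely, a simulation carries a map of a tree into A to a map into B, edge by edge from the root.

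For 3, write the labels as binary words of a common length L = O(log n). Use as elements the pairs (a, w) with |w| < L, and identify a with the pair in which w is empty. For a bit b, put a b-edge from (a, w) to (a, wb) if |wb| < L. If |wb| = L, put a b-edge from (a, w) to each a′ with $a\xrightarrow{wb}a'$. A separating tree is translated by subdividing its edges. A simulation from a product is translated by attaching the same word w to all the coordinates on both sides. □

**Theorem 2** *A relation is the forcing relation of some family, for tree clauses, iff it is monotone and decidable in deterministic time $n^{O(|S|)}$. Two binary background predicates suffice.*

**Proof** The largest simulation from the product to $N_y$ is found in time polynomial in their sizes, by repeatedly deleting pairs which violate the condition. With Lemmas 1 and 4, this proves necessity.

For sufficiency, let M be the alternating program of Lemma 3(2), which accepts iff R fails. Make it begin by testing the constant predicate 1, and accept if the answer is 0. Thus M also accepts when the team is empty.

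A separating tree will describe an accepting computation. The positive examples can check a claim that a test has answer 0, but not a claim that it has answer 1. We therefore require each claim of the second kind to come with a new computation, for the team from which all witnesses of the claim have been removed. A true claim makes this team smaller. A false claim leaves the whole task to be done again.

The labels are 0, 1, *go*, $up_q$ for each update q, and $no_q$ and $drop_q$ for each test q.

The example $P_x$ has elements $D\cup\{\top\}$ and root $d_{in}$. The element ⊤ has a loop for every label. From $d\in D$:

- 0, 1 and *go* lead to d;
- $up_q$ leads to $f_q(x,d)$;
- $no_q$ leads to d if $\Pi_q(x,d)=0$, and is absent otherwise;
- $drop_q$ leads to ⊤ if $\Pi_q(x,d)=1$, and to $d_{in}$ otherwise.

The example $N_y$ has as elements the states of M, an element $q^*$ for each test q, and ⊤. Its root is $q_{in}$. Its edges are:

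- for an update, $q\xrightarrow{up_q}q'$;
- for a read of $y_i$, $q\xrightarrow{go}q_{y_i}$;
- for an existential choice, $q\xrightarrow{0}q_0$ and $q\xrightarrow{1}q_1$;
- for a universal choice, $q\xrightarrow{go}q_0$ and $q\xrightarrow{go}q_1$;
- for a test, $q\xrightarrow{no_q}q_0$, $\;q\xrightarrow{go}q_1$, $\;q\xrightarrow{go}q^*$ and $q^*\xrightarrow{drop_q}q_{in}$.

No edge leaves a state carrying *accept*. From every other element, including ⊤, each label not listed for that element leads to ⊤.

**(P2.1)** If R(S, y) fails, the roots of $\prod_{x\in S}P_x$ and $N_y$ are separated.

For $T\subseteq S$ and $u\in D^T$, let $\hat u$ extend u by ⊤ on $S\setminus T$. We show by induction on |T| that $(\hat u,q_{in})$ is separated when u is constantly $d_{in}$ on T.

By monotonicity, M accepts (T, y). So it suffices to show that $(\hat u,q)$ is separated for every reachable configuration (q, u) from which M accepts on (T, y). We use Lemma 4(1) and an inner induction on the length of the longest run from (q, u).

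At *accept*, use the label *go*, for which q has no successor. At an update, a read or a choice, use the label leading to the accepting successor or successors. At a test with answer 0, use $no_q$, which is present in every coordinate.

At a test with answer 1, use *go*. The pair $(\hat u,q_1)$ is separated by the inner induction. From $(\hat u,q^*)$, the label $drop_q$ leads to the initial pair of

$$T'=\{x\in T:\Pi_q(x,u(x))=0\}.$$

This is a proper subset of T, so the outer induction applies. Taking T = S proves (P2.1).

**(P2.2)** If R(S, y) holds, the pair of roots belongs to a simulation.

Let Z contain:

- all pairs (u, ⊤);
- the pairs (u, q) for which (q, u) is a reachable configuration from which M does not accept on (S, y);
- the pairs $(u,q^*)$ with $u\in D^S$ and $\Pi_q(x,u(x))=0$ for all $x\in S$.

The pair of roots is in Z, and no pair of Z has a state carrying *accept*. Any unlisted label is answered by moving to ⊤. At an update, a read or an existential choice, all successors are non-accepting. At a universal choice at least one is, and we move to it.

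At a test, $no_q$ is present in the product only if the answer is 0, and then $q_0$ is the true successor. We answer *go* by $q_1$ if the answer is 1, and by $q^*$ if it is 0. Finally, from a pair $(u,q^*)$ of Z, the label $drop_q$ sends no coordinate to ⊤, and so leads back to the pair of roots. Thus Z is a simulation.

The theorem follows from (P2.1), (P2.2) and Lemma 4. □

### 4.2 Determinate tree clauses

Call a family *determinate* if its background predicates are binary and no element of an example has two successors under the same predicate. On such examples, each variable of a tree clause has at most one binding, given that of its parent. Tree clauses are then determinate, with no bound on their depth.

The examples can be viewed as partial deterministic automata. A tree maps into such an automaton iff each of its branches can be read from the root. Hence S fails to force y iff some word can be read in every $P_x$, $x\in S$, but not in $N_y$.

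The negative examples of Theorem 2 are not determinate, since they choose whether to challenge a claim. We replace this choice by an enumeration of teams, and let the positive examples ensure that no team is skipped.

**Theorem 3** *Let R be a relation of rank polynomial in n. Then R is the forcing relation of some determinate family, for tree clauses, iff it is monotone and decidable in nondeterministic space $O(|S|\log n)$. Two binary background predicates suffice. Necessity holds without the assumption on the rank.*

**Proof** To verify that S does not force y, guess a word letter by letter, keeping the current element of each of the |S|+1 examples. This takes space $O(|S|\log n)$. Closure of nondeterministic space under complement gives necessity.

For sufficiency, let $r=n^c$ bound the rank. Let M be the program of Lemma 3(3), which accepts iff R fails.

A *transcript* is a sequence of blocks followed by the letter *end*. A *block* has the form

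$$open\ \ w\ \ \rho\ \ B_1\cdots B_m\ \ close,$$

where $w\in\{0,1\}^n$ is its *name*, ρ is a *run description*, and $B_1,\dots,B_m$ are blocks ($m\ge0$). The *path* of a block lists the names of the blocks enclosing it, outermost first, and ends with its own name. The length of the path is its *depth*, which must be at most r. We regard the whole transcript as a block of depth 0, with an empty path and no run description.

A run description at depth j follows the states of M from $q_{in}$ to *accept*, with one letter for each instruction:

- $up_q$ for an update;
- *go* for a read, the next state being determined by y;
- 0 or 1 for a choice;
- for a test, either $no_q$, leading to $q_0$, or $yes_{q,i}$ with $1\le i\le j$, leading to $q_1$.

This definition does not involve the registers. A deterministic automaton of polynomial size recognises transcripts, since it need only keep the depth, the state of M and its place in the format. Let $N_y$ be this automaton, with the following conventions. A violation of the format leads to a state with a loop for every letter. The state reached after a complete transcript has no outgoing edge. So the words which $N_y$ cannot read are exactly the proper extensions of transcripts.

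We now describe $P_x$. Its behaviour after a violation of the format is immaterial. It keeps the current depth j, and the length g of the longest prefix of the current path in which all names are smaller than x. It also records whether name number g+1 exists and equals x. If so, we say that x is *active in slot* g+1.

These data are easy to maintain. When a block named w is opened while g = j, increase g if w < x, and become active if w = x. When a block of depth j is closed, decrease g if g = j, and become inactive if g = j−1. Names are compared with x as they are read.

Call a block *low* if all the names on its path are smaller than x. The automaton $P_x$ has no edge for a letter which would violate one of the following conditions.

- **(C1)** A low block of depth less than r has a first sub-block, whose name is at most x.
- **(C2)** A low block of positive depth is immediately followed by a sibling, whose name is at most x.
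- **(C3)** During a run description in which x is active, $P_x$ keeps a register d. It starts at $d_{in}$ and is updated at each $up_q$. The letter $no_q$ requires $\Pi_q(x,d)=0$. If x is in slot i, the letter $yes_{q,i}$ requires $\Pi_q(x,d)=1$.

After *end*, $P_x$ can read everything.

Each obligation in (C1) and (C2) concerns only the next occurrence of *open*, *close* or *end*, and the name which may follow it. One bit therefore records whether an obligation is pending. So $P_x$ has polynomially many states, and both automata are computable in logarithmic space. It remains to prove:

**(P3.1)** Some transcript can be read by every $P_x$, $x\in S$, iff R(S, y) fails.

Suppose R(S, y) fails. Form a transcript with one block for each increasing sequence $w_1<\dots<w_j$ in S with $1\le j\le r$, this sequence being its path. List siblings in increasing order. For every $x\in S$, conditions (C1) and (C2) hold, because x itself is among the names still to be listed at that level.

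By monotonicity, M has an accepting run on $(\{w_1,\dots,w_j\},y)$. Write its description in the corresponding block, naming the slot of a witness whenever a test has answer 1. The active members of S are exactly the $w_i$, with $w_i$ in slot i. Hence (C3) holds too.

Now suppose R(S, y) holds, and that all the $P_x$ read some transcript. Choose $T=\{x_1<\dots<x_t\}\subseteq S$ with $t\le r$ and R(T, y). We show by induction on $i\le t$ that some block has path $x_1,\dots,x_i$.

For i = 0, take the whole transcript. A block with path $x_1,\dots,x_{i-1}$ is low for $x_i$ and has depth less than r. By (C1), its first sub-block has name at most $x_i$. By (C2), each sub-block with name less than $x_i$ is followed by another with name at most $x_i$. Since the transcript is finite, some sub-block is named $x_i$.

Consider the run description of a block with path $x_1,\dots,x_t$. Every slot $i\le t$ is occupied by $x_i$. By (C3), every stated answer to a test is therefore the true answer on T. So M has an accepting run on (T, y), which contradicts R(T, y). This proves (P3.1).

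Lemma 4(3) reduces the vocabulary to two predicates. □

### 4.3 Consequences on robust learning

A common way to make an ILP problem tractable is to rewrite each example so that a simpler hypothesis language can be used. Call two families, each with its class of clauses, *equivalent* if they have the same least error for every n, every weighting of the names and every k. By Lemma 2, this means that they have the same forcing relation. Our theorems tell us when an equivalent family exists.

**Corollary 1**

1. *Every family for general clauses is equivalent to some family for tree clauses iff P = NP.*
2. *Every family for tree clauses whose forcing relation has polynomial rank is equivalent to some determinate family for tree clauses iff NL = P.*
3. *Some determinate family for tree clauses is equivalent to no family whose clauses are the conjunctions of polynomially many Boolean features.*

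**Proof** If P = NP, padding shows that the bounds of Theorems 1 and 2 define the same relations. If NL = P, the same holds for Theorems 2 and 3. For the converses, let R(S, y) say that y belongs to an NP-complete or a P-complete language respectively. This relation is monotone and has rank 1. Realise it in the larger class, and apply the necessary condition for the smaller class with |S| = 1.

For part 3, apply Theorem 3 to the relation |S| > n. Suppose that conjunctions of features realise it, and fix y. Each set S of size n has a feature which is true on all its examples and false on $N_y$. That feature is true on no further positive example, since larger sets force y. So at least $\binom{2^n}{n}$ features are needed. □

Part 3 applies to the restricted classes studied in (Jappy et al., 1996). At bounded arity, ij-determinate and l-local clauses are conjunctions of polynomially many features (Džeroski et al., 1992), (Cohen, 1994), and the same counting applies to them.

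Our last result concerns the assumption RP ≠ NP. In the definition of robust learning, $n_{opt}$ bounds the running time but is not listed as an input. Under this reading, the assumption can be removed for k-HORN, even if the learner has nothing to discover about its data.

**Corollary 2** *There is γ > 0 with the following property. Fix k ≥ 1 and any function F. Let $\mathcal H$ be either k-HORN over one binary predicate, or the programs of at most k tree clauses over two. No randomised algorithm which is not given a bound on $n_{opt}$ meets the accuracy and confidence requirements of robust learning for $\mathcal H$ in time*

$$F(n_{opt},1/\epsilon,1/\delta)\cdot 2^{s^\gamma},$$

*where s is the size of the largest example. This remains true if the algorithm is given a short program which samples the labelled examples.*

**Proof** By the time hierarchy theorem, some language K is decidable in deterministic time $O(2^{2^m})$ on inputs of length m, but not in time $O(2^{2^{m/2}})$. Let R(S, y) hold iff n = 2m is even, $|S|>2^m$, and the first m bits of y form a word of K. This relation is monotone. It is decidable in deterministic time $n^{O(|S|)}$, because K is consulted only when $|S|>2^m$. Realise it by Theorem 1 or Theorem 2. For some constant c, the examples have size at most $m^c$ when m is large. Put γ = 1/(2c).

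Given $z\in\{0,1\}^m$, let $y=z0^m$. Draw a uniformly chosen $P_x$ with probability 2/3, and $N_y$ with probability 1/3. No singleton forces y, so $N_y$ differs from every $P_x$ and the target is well defined. Take ε = 1/6, δ = 1/3, and m large enough that $k<2^{m-2}$.

- Case 1: $z\in K$. A program which misses $N_y$ covers $P_x$ for at most $k2^m$ names x, so its error exceeds 1/2. A program which covers $N_y$ has error at least 1/3, and the clause with empty body attains this. Thus $n_{opt}$ is bounded by a constant, and every ε-optimal program covers $N_y$.
- Case 2: $z\notin K$. One clause has error 0, so no ε-optimal program covers $N_y$.

Run the supposed learner for the $\tau=O(2^{\sqrt m})$ steps which it is allowed in Case 1. Accept z if it has halted with a program covering $N_y$. We accept with probability at least 2/3 in Case 1, and at most 1/3 in Case 2.

This probability can be computed deterministically in time $2^{O(m\tau)}$, by enumerating all coin tosses, samples and substitutions. This contradicts the choice of K. □

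**Remark** The condition on $n_{opt}$ matters. If a bound on it is supplied and P = NP, the empirical error can be minimised over all programs of that size in polynomial time. An unconditional impossibility proof in that setting would therefore separate P from NP. Theorems 1 to 3 and Corollary 1 do not depend on this convention.

## 5 CONCLUDING REMARKS

The reduction of Jappy, Nock and Gascuel arranges that the groups of examples which can safely be generalised are the cliques of a graph. We have found the limit of this method for function-free clauses and for tree clauses, on examples generated in logarithmic space. Any monotone rule can replace the clique condition, provided that it can be checked within the resources of the usual product construction, and no other rule can. To obtain a prescribed pattern of optimal errors, it is now enough to write down the rule and check its complexity.

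Two questions remain open. The first is whether Theorem 3 holds without the bound on the rank, which our proof uses to let each example count the depth of a block. The second concerns the size of clauses. Our theorems describe which examples can be covered together, but not how long the covering clause must be. A characterisation including this length would also describe the problems faced by learners which are given a size bound.
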